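# Variance Estimation and Root-$n$ Inference in Group Selection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with $s$ active groups among $J$ groups of size $d$, existing confidence intervals and efficient variance estimators require $s(d+\log J)=o(\sqrt n)$. This order is known to be sharp for $d=1$. We show that it is not sharp for large groups. With unknown design covariance, the minimax rate for the error variance and for a single coefficient is $n^{-1/2}+s\sqrt{(d+\log J)\log J}/n$. We then determine how many components a sparse additive model can have before root-$n$ inference becomes impossible. For smoothness $\alpha$, and up to powers of $\log J$, the limit is $n^{(4\alpha-1)/(8\alpha+2)}$ for the variance. It is $n^{(2\alpha-1)/(4\alpha)}$ for the coefficient of a treatment whose dependence on the covariates is unrestricted. Both limits exceed the usual product-rate condition by a power of $n$, and every smaller exponent is attained in polynomial time.

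## 1. Introduction

Let a response vector $y\in\mathbb R^n$ follow the grouped linear model
$$
y=\sum_{j=1}^J X_j\beta_j+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}
$$
where each $X_j$ has at most $d$ columns and at most $s$ of the $\beta_j$ are nonzero. Write $\ell=\log J$, with $J\ge3$. We study estimation of $\sigma^2$ and inference for a contrast $\theta=v'\beta$. In their review of group selection, Huang, Breheny and Ma (2012) noted that tuning by AIC or BIC needs an estimate of $\sigma^2$, and that no systematic theory for it existed.

For $d=1$, Zhang and Zhang (2014) and Javanmard and Montanari (2014) built confidence intervals by debiasing the LASSO when $s\ell=o(\sqrt n)$. Cai and Guo (2017) showed that this order cannot be improved if the design covariance is unknown. Verzelen and Gassiat (2018) gave corresponding lower bounds for the explained variance. Mitra and Zhang (2016) developed the scaled and debiased group LASSO. For $\sigma^2$ and for one coefficient, their condition is
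$$
s(d+\ell)=o(\sqrt n).\tag{1.2}
$$
Cai, Zhang and Zhou (2022) treated the sparse group LASSO in a similar way. Lu, Kolar and Liu (2020) and Gregory, Mammen and Wahl (2021) debiased components of additive models.

Condition (1.2) says that the squared error of estimating the whole regression function is $o(n^{-1/2})$. So does the product-rate condition of Chernozhukov et al. (2018) when the two nuisance functions are equally complex. We show that the relevant cost per group is not $(d+\ell)/n$ but
$$
\delta=\frac{\sqrt{\ell(d+\ell)}}{n}.
$$
For bounded $s$, this permits groups of size almost $n/\ell$ instead of $\sqrt n$.

The consequences are strongest in the partially linear additive model $y=\theta w+\sum_jf_j(x_j)+\varepsilon$ with $s$ components of smoothness $\alpha$. There the minimax squared estimation error is $s\{n^{-2\alpha/(2\alpha+1)}+\ell/n\}$ (Raskutti, Wainwright and Yu, 2012). Table 1 compares the resulting product-rate condition with the true limits.

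**Table 1.** Exponents $e$ such that root-$n$ inference is possible for $s$ up to $n^{e-o(1)}$, when $\ell=n^{o(1)}$. The last two rows are new and cannot be improved.

| | General $\alpha>1/2$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Product-rate condition | $(2\alpha-1)/(4\alpha+2)$ | $1/6$ | $3/10$ |
| $\theta$, no model for $w$ | $(2\alpha-1)/(4\alpha)$ | $1/4$ | $3/8$ |
| $\sigma^2$, or $\theta$ with a sparse additive model for $w$ | $(4\alpha-1)/(8\alpha+2)$ | $3/10$ | $7/18$ |

The quantity $\delta$ is known as the detection and selection level in sequence models (Gayraud and Ingster, 2012; Butucea et al., 2023). The exponent $4\alpha/(4\alpha+1)$ behind the last row is familiar from quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009). The work here is to reach these levels when both the active groups and the design distribution are unknown. The middle row arises from a different mechanism, and we know of no earlier occurrence of it.

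We use two conditions. For a set $A$ of groups, let $X_A=(X_j,j\in A)$, and let $P_A$ be the projection onto its column space.

- The sparse Riesz condition $\mathrm{SRC}(m)$ (Zhang and Huang, 2008) says that the eigenvalues of $X_A'X_A/n$ lie in $[c_*,c^*]\subset(0,\infty)$ whenever $|A|\le m$. We put $\kappa=c^*/c_*$.
- The vector $\beta$ is *$(s,a)$-sparse* if some set $S$ of $s$ groups satisfies $\max_{j\notin S}\|\beta_j\|\le a$ and $\sum_{j\notin S}\|\beta_j\|\le sa$. Exact sparsity is the case $a=0$.

Constants $c,C$ may change from line to line and depend only on the fixed constants in the assumptions. All proofs are in the Appendix.

## 2. Estimation of the Error Variance

### 2.1 Minimum Residual Mean Square

Let $d_A=\operatorname{rank}X_A$ and define
$$
\hat\sigma_A^2=\frac{\|(I-P_A)y\|^2}{n-d_A},\qquad \hat\sigma^2=\min_{|A|=s}\hat\sigma^2_A .
$$
We compare $\hat\sigma^2$ with the oracle value $\tilde\sigma^2=\|\varepsilon\|^2/n$.

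**Theorem 2.1.** *Suppose $sd\le n/2$. For every $X$ and $\beta$, with probability at least $1-C/J$,*
$$
|\hat\sigma^2-\tilde\sigma^2|\le C\Big\{\sigma^2s\delta+n^{-1}\min_{|A|=s}\|(I-P_A)X\beta\|^2\Big\}.
$$

No design condition is needed. The divisor $n-d_A$ removes the mean of the fitted noise, which leaves only its fluctuation over $A$.

### 2.2 Computation via Group Exchange

Under the SRC, exhaustive search can be avoided. Suppose that all groups have size $d$, and let $k=\lceil18\kappa^4\rceil s$.

- **Step 1.** Start from any set $A$ of $k$ groups.
- **Step 2.** Add the $s$ groups $j\notin A$ with the largest values of $y'(P_{A\cup j}-P_A)y$. Call the result $A^+$.
- **Step 3.** Delete the $s$ groups $j\in A^+$ with the smallest values of $y'(P_{A^+}-P_{A^+\setminus j})y$. Call the result $A$.
- **Step 4.** After $T$ rounds of Steps 2 and 3, report $\hat\sigma_A^2$.

**Theorem 2.2.** *Suppose that $\beta$ is $(s,a)$-sparse, $\mathrm{SRC}(k+2s)$ holds, $k+s\le J$ and $kd\le n/2$. If $T\ge6\kappa^2\log(2+c^*n\|\beta\|^2/\sigma^2)$, then with probability at least $1-C/J$,*
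$$
|\hat\sigma_A^2-\tilde\sigma^2|\le Cs(\sigma^2\delta+a^2).
$$

The algorithm resembles subspace pursuit (Dai and Milenkovic, 2009), and the analysis of Step 2 follows Das and Kempe (2011). What gives the rate $\delta$ is that all the statistics being ranked have the same noise mean $d\sigma^2$, which cancels in every comparison.

## 3. Inference for a Linear Contrast

### 3.1 A Min–Max Estimator

As in Javanmard and Montanari (2014) and Mitra and Zhang (2016), define a score vector by the convex program
$$
z(v)=\operatorname{argmin}\big\{\|z\|:\ \max_j\|v_j-X_j'z\|\le\lambda\|v\|\big\}.\tag{3.1}
$$
Under $\mathrm{SRC}(m)$, the program is feasible for $\lambda=(1+\sqrt\kappa)/\sqrt m$, and then $\|z(v)\|\le\|v\|/\sqrt{c_*n}$; see Lemma A.2.

Let $\|v\|=1$, $z=z(v)$ and $u=v-X'z$. The bias of $z'y$ is $-u'\beta$. Debiasing replaces $\beta$ here by a single pilot estimate. We use all least squares fits of the right size instead, and set
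$$
\hat\theta_A=z'y+u_A'(X_A'X_A)^{-1}X_A'y,\qquad
\hat\theta=\min_{|A|=s}\ \max_{|B|=s}\ \hat\theta_{A\cup B}.
$$

**Theorem 3.1.** *Suppose that $\beta$ is $(s,a)$-sparse, $\mathrm{SRC}(2s)$ holds and (3.1) is feasible. With probability at least $1-C/J$,*
$$
|\hat\theta-\theta-z'\varepsilon|\le Cs\lambda\big(\sigma\sqrt{\ell/n}+a\big).
$$

The usual debiasing bound has $\sqrt{(d+\ell)/n}$ in place of $\sqrt{\ell/n}$. The improvement occurs because $\hat\theta$ always lies between two estimates from models that contain $S$, even when $S$ cannot be identified.

### 3.2 Computation via Recursive Debiasing

The bias is itself a sparse sum of contrasts, and each of them can be debiased in turn. Let $v^{[j]}$ agree with $v-X'z(v)$ on group $j$ and vanish elsewhere. Put $T_0(v)=0$ and
$$
T_t(v)=z(v)'y+\sum_{j\in\hat S}T_{t-1}(v^{[j]}),
$$
where $\hat S$ indexes the $s$ largest values of $|T_{t-1}(v^{[j]})|$.

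**Theorem 3.2.** *Suppose that $\beta$ is $(s,a)$-sparse and $\mathrm{SRC}(m)$ holds. Take $\lambda=(1+\sqrt\kappa)/\sqrt m$, and suppose that $\rho=3s\lambda\le1/2$. For $\|v\|=1$ and $t\ge1$, with probability at least $1-C/J$,*
$$
|T_t(v)-\theta-z(v)'\varepsilon|\le Cs\lambda\big(\sigma\sqrt{\ell/n}+a\big)+\rho^t\max_j\|\beta_j\| .
$$

Computing $T_t(v)$ takes at most $J^t$ convex programs. If $\max_j\|\beta_j\|/\sigma$ is bounded by a power of $n$, then $t=O(\log n)$ recovers the bound of Theorem 3.1. If also $\rho\le n^{-c}$, a constant $t$ suffices and the computation is polynomial.

## 4. Minimax Rates for Gaussian Designs

From now on $n,J\to\infty$, and $K\ge16$ and $\epsilon>0$ are fixed. We call $r_n$ the *minimax rate* over a class of models if two statements hold. First, some estimator has error $O_P(r_n)$ uniformly over the class. Second, for large $n$, every estimator errs by at least $cr_n$ with probability at least $1/3$ in some model of the class.

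**Theorem 4.1.** *Let all groups have size $d$, and let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. Suppose that $\sigma^2$ and the eigenvalues of the unknown $\Sigma$ lie in $[1/K,K]$. Let $\beta$ be $(s,0)$-sparse with first coordinate $\theta$. If $2\le s\le J^{1/2-\epsilon}$ and $s(d+\ell)=o(n)$, then the minimax rate for each of $\sigma^2$ and $\theta$ is*
$$
\frac1{\sqrt n}+\frac{s\sqrt{\ell(d+\ell)}}n .
$$
*If $s^2\ell(d+\ell)=o(n)$, then*
$$
\sqrt n\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)\to_d N(0,2),\qquad \frac{\hat\theta-\theta}{\hat\sigma\|z\|}\to_d N(0,1),\qquad \|z\|\asymp n^{-1/2}.\tag{4.1}
$$

**Corollary 4.1.** *In the setting of Theorem 4.1, root-$n$ estimation of either parameter is possible if and only if $s^2\ell(d+\ell)=O(n)$.*

No sparsity of $\Sigma^{-1}$ is assumed. As in Cai and Guo (2017), the restriction $s\le J^{1/2-\epsilon}$ is used only for the lower bound.

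## 5. Application to Additive Models

Consider independent, identically distributed observations from
$$
y_i=\theta w_i+\sum_{j=1}^Jf_j(x_{ij})+\varepsilon_i,\qquad x_i\in[0,1]^J,\tag{5.1}
$$
where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $(w_i,x_i)$. Let $\phi_{2k-1}(x)=\sqrt2\cos2\pi kx$ and $\phi_{2k}(x)=\sqrt2\sin2\pi kx$, and fix $\alpha>1/2$. The distribution of $(w,x)$ is unknown. We assume the following throughout this section.

- **(A1)** At most $s$ of the $f_j$ are nonzero, and $f_j=\sum_kb_{jk}\phi_k$ with $\sum_kk^{2\alpha}b_{jk}^2\le1$. Also $|\theta|\le K$ and $\sigma^2\in[1/K,K]$.
- **(A2)** Every finite second-moment matrix of the variables $\phi_k(x_j)$ has its eigenvalues in $[1/K,K]$.
- **(A3)** $Ew^4\le K$. The residual $\eta=w-E(w\mid x)$ satisfies $E\eta^2\ge1/K$ and $E(e^{t\eta}\mid x)\le e^{Kt^2}$ for all $t$.
- **(A4)** $\epsilon\log n\le\ell\le n^{1/(2\alpha+1)}$ and $s\le J^{1/2-\epsilon}$.

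Condition (A3) imposes no sparsity, smoothness or additivity on $E(w\mid x)$. We use groups of $d$ consecutive basis functions, with
$$
d_\sigma=\big\lceil(n^2/\ell)^{1/(4\alpha+1)}\big\rceil\ \text{ for }\sigma^2,\qquad
d_\theta=\big\lceil(n/\ell)^{1/(2\alpha)}\big\rceil\ \text{ for }\theta .
$$
By (A4), $\ell\le d_\sigma\le d_\theta\le n$.

### 5.1 The Error Variance

**Theorem 5.1.** *If $sd_\sigma\ell\log^3n=o(n)$, the minimax rate for $\sigma^2$ is*
$$
r_\sigma=n^{-1/2}+s\big(\sqrt\ell/n\big)^{4\alpha/(4\alpha+1)},
$$
*and it is attained in polynomial time. If the second term is $o(n^{-1/2})$, the first limit in (4.1) holds.*

**Corollary 5.1.** *Suppose in addition that $w$ is the sum of an additive function as in (A1) and an independent centered Gaussian error. Then the minimax rate for $\theta$ is also $r_\sigma$, and it is attained in polynomial time.*

### 5.2 The Linear Coefficient

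Without a model for $w$ the answer changes. Put
$$
s_\theta=(n/\ell)^{(2\alpha-1)/(4\alpha)},\qquad r_\theta=n^{-1/2}(1+s/s_\theta).
$$

**Theorem 5.2.** *Suppose that $sd_\theta\ell\log^3n=o(n)$.*

*(a) On a set of designs with probability tending to one, $\hat\theta-\theta=O_P(r_\theta)$ conditionally on the design and uniformly over (A1). If $s=o(s_\theta)$, the statements about $\hat\theta$ and $z$ in (4.1) hold. If $s\le s_\theta n^{-c}$ for a fixed $c>0$ and $\ell=n^{o(1)}$, they also hold for a polynomial-time estimator.*

*(b) Let $x$ be uniform on $[0,1]^J$, and let $w$ be an independent random sign. With probability tending to one over the design, every estimator errs by at least $cr_\theta$ with conditional probability at least $1/3$ for some parameter in (A1).*

Thus $r_\theta$ is the exact fixed-design minimax rate for a typical design. The least favorable functions in (b) depend on the design. The next theorem shows that the exponent of $s_\theta$ remains optimal when all functions are fixed before sampling and the distribution of $x$ is known.

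**Theorem 5.3.** *Let $x$ be uniform on $[0,1]^J$, and let $\eta$ and $\varepsilon$ be standard normal and independent of $x$. If $s/n^{(2\alpha-1)/(4\alpha)}\to\infty$, then no estimator of $\theta$ is uniformly root-$n$ consistent over the models satisfying (A1) and (A3).*

The growth conditions in Theorems 5.1 and 5.2 hold for $s$ up to a power of $n$ beyond the respective thresholds. Since the classes increase with $s$, these results give Table 1.

The two thresholds differ for the following reason. A component at frequency $d$ affects $\sigma^2$ through its squared norm, and it escapes detection while that squared norm is below $\sqrt{d\ell}/n$. It affects $\theta$ through its inner product with $w$, whose projection on the group has empirical norm about $\sqrt{d/n}$. A component aligned with that projection produces a bias $\sqrt{d\ell}/n$ with a squared norm of only $\ell/n$. The smoothness constraint allows such small components at higher frequencies.

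## 6. Discussion

For large groups, root-$n$ inference remains possible well after the squared estimation error has exceeded $n^{-1/2}$. Several questions are not settled here.

### 6.1 Computation

For $\theta$ without a model for $w$, our method takes quasi-polynomial time at the threshold itself, and exhaustive search far beyond it. We do not know whether this cost is necessary.

### 6.2 Logarithmic Factors

Theorems 4.1, 5.1 and 5.2 are sharp up to constants. In the unconditional formulation of Theorem 5.3, a factor $\ell^{(2\alpha-1)/(4\alpha)}$ separates the necessary and sufficient conditions.

### 6.3 Other Regimes

The estimators use an upper bound on $s$ and, in Section 5, a lower bound on $\alpha$. We have assumed Gaussian errors of constant variance. We make no optimality claim when $s>\sqrt J$ or $sd>n$.

## Appendix

**Lemma A.1** (Laurent and Massart, 2000). *For a fixed positive semidefinite $Q$ and $x>0$, with probability at least $1-2e^{-x}$,*
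$$
|\varepsilon'Q\varepsilon-\sigma^2\operatorname{tr}Q|\le2\sigma^2(\|Q\|_F\sqrt x+\|Q\|x).
$$

We also use repeatedly that $|q'\varepsilon|\le\sigma\|q\|\sqrt{2x}$ with probability at least $1-2e^{-x}$, for fixed $q$.

**Lemma A.2.** *(i) If $\mathrm{SRC}(s)$ holds, $\beta$ is $(s,a)$-sparse and $A\supseteq S$, then $h_A=\sum_{j\notin A}X_j\beta_j$ satisfies $\|h_A\|\le2a\sqrt{c^*ns}$.*

*(ii) Under $\mathrm{SRC}(m)$, program (3.1) is feasible for $\lambda=(1+\sqrt\kappa)/\sqrt m$, and $\|z(v)\|\le\|v\|/\sqrt{c_*n}$.*

*Proof.* Sort the groups of a vector $b$ by decreasing norm, and cut it into pieces $b^{(0)},b^{(1)},\dots$ of $m$ groups each. Each group norm in a piece is at most the average in the preceding piece. Hence
$$
\sum_{i\ge1}\|b^{(i)}\|\le m^{-1/2}\sum_j\|b_j\|.
$$
For (i), take $m=s$ and $b=\beta_{A^c}$, note that $\|b^{(0)}\|\le a\sqrt s$, and apply the SRC to each piece.

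For (ii), the SRC gives $\sqrt{c_*n}\|b^{(0)}\|\le\|Xb\|+\sqrt{c^*n}\sum_{i\ge1}\|b^{(i)}\|$. Therefore, for every $b$,
$$
\|b\|\le\|Xb\|/\sqrt{c_*n}+\lambda\sum_j\|b_j\| .
$$
The right side is the support function of the compact convex set
$$
\{X'z+u:\|z\|\le(c_*n)^{-1/2},\ \max_j\|u_j\|\le\lambda\}.
$$
This set therefore contains the unit ball. ∎

**Proof of Theorem 2.1.** With $r_A=(I-P_A)X\beta$,
$$
(n-d_A)(\hat\sigma_A^2-\tilde\sigma^2)=d_A(\tilde\sigma^2-\sigma^2)-(\varepsilon'P_A\varepsilon-d_A\sigma^2)+\|r_A\|^2+2r_A'\varepsilon .
$$
Apply Lemma A.1 to $I$ with $x=\ell$. Apply both tail bounds to each of the at most $J^s$ sets $A$ with $x=2s\ell$. Since $d_A\le sd\le n/2$, the first two terms on the right are at most $C\sigma^2ns\delta$ in absolute value. Also $2|r_A'\varepsilon|\le\|r_A\|^2+4\sigma^2s\ell$. So with probability at least $1-C/J$, for all $|A|=s$,
$$
-C\sigma^2s\delta\le\hat\sigma_A^2-\tilde\sigma^2\le C\sigma^2s\delta+4\|r_A\|^2/n.\tag{A.1}
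$$
Now minimize over $A$. ∎

**Proof of Theorem 2.2.** Put $U=X/\sqrt n$, $\mu=X_S\beta_S$, $b(A)=\|(I-P_A)\mu\|^2$ and $F=ns(\sigma^2\delta+a^2)$. For $|B|=s$, define
$$
Q^+=\sum_{j\in B}(P_{A\cup j}-P_A)\quad(B\cap A=\emptyset),\qquad
Q^-=\sum_{j\in B}(P_{A^+}-P_{A^+\setminus j})\quad(B\subset A^+).
$$

Take any vector $\xi$, and write $r=(I-P_A)\xi$ and $P_{A^+}\xi=U_{A^+}\gamma$. Then
$$
\xi'(P_{A\cup B}-P_A)\xi=r'U_B\Gamma_1^{-1}U_B'r,\qquad
\xi'(P_{A^+}-P_{A^+\setminus B})\xi=\gamma_B'\Gamma_2\gamma_B,
$$
where $\Gamma_1,\Gamma_2$ are Schur complements with eigenvalues in $[c_*,c^*]$. The same formulas hold for single groups. Comparing them gives
$$
\kappa^{-1}Q^+\preceq P_{A\cup B}-P_A,\qquad \kappa^{-1}Q^-\preceq P_{A^+}-P_{A^+\setminus B}\preceq\kappa Q^- .\tag{A.2}
$$

Thus every $Q=Q^\pm$ has trace $sd$ and norm at most $\kappa$. There are at most $2J^{k+2s}$ such matrices. Expand $y=\mu+h_S+\varepsilon$, and use the tail bounds with $x=Cs\ell$, the inequality $\|Q\mu\|^2\le\kappa\mu'Q\mu$ and Lemma A.2(i). With probability at least $1-C/J$, for all these matrices,
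$$
|y'Qy-\sigma^2sd-\mu'Q\mu|\le\tfrac12\mu'Q\mu+CF .
$$
On this event, Step 2 chooses $B$ with $\mu'Q^+\mu\ge\frac13\max_B\mu'Q^+\mu-CF$. Step 3 chooses $B$ with $\mu'Q^-\mu\le3\min_B\mu'Q^-\mu+CF$.

For Step 2, let $r=(I-P_A)\mu$. Then
$$
c_*n\|\beta_{S\setminus A}\|^2\le b(A)=r'\mu\le\sqrt n\,\|U_{S\setminus A}'r\|\,\|\beta_{S\setminus A}\| .
$$
Hence $\|U_{S\setminus A}'r\|^2\ge c_*b(A)$, and so $\max_B\mu'Q^+\mu\ge b(A)/\kappa$. With $\nu=1/(3\kappa^2)$, (A.2) gives
$$
b(A^+)\le(1-\nu)b(A)+CF.
$$

For Step 3, let $P_{A^+}\mu=U_{A^+}\gamma$. The SRC on $A^+\cup S$ gives $\sum_{j\in A^+\setminus S}\|\gamma_j\|^2\le b(A^+)/c_*$. Since $|A^+\setminus S|\ge k$, we have $\min_B\mu'Q^-\mu\le\kappa sb(A^+)/k$. By (A.2), the deletion increases $b$ by at most
$$
3\kappa^2sb(A^+)/k+CF\le\nu b(A^+)/2+CF.
$$

One round therefore takes $b$ to at most $(1-\nu/2)b+CF$. Initially $b\le c^*n\|\beta\|^2$, so $b\le CF$ after $T$ rounds. Finish with (A.1) for sets of size $k$, using $\|r_A\|^2\le2b(A)+2\|h_S\|^2\le CF$. ∎

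**Proof of Theorem 3.1.** Taking $B=S$ in the maximum and $A=S$ in the minimum shows that
$$
\min_A\hat\theta_{A\cup S}\le\hat\theta\le\max_B\hat\theta_{S\cup B}.
$$
It suffices to treat the at most $J^s$ sets $A$ of the form $S\cup B$. For these,
$$
\hat\theta_A-\theta-z'\varepsilon=q_A'(\varepsilon+h_A)-\sum_{j\notin A}u_j'\beta_j,\qquad q_A=X_A(X_A'X_A)^{-1}u_A .
$$
Here $\|q_A\|\le\lambda\sqrt{2s/(c_*n)}$. With probability at least $1-2/J$, we have $|q_A'\varepsilon|\le2\sigma\|q_A\|\sqrt{s\ell}$ for all these sets. The other two terms are $O(s\lambda a)$, by Lemma A.2(i) and the definition of sparsity. ∎

**Proof of Theorem 3.2.** Suppose that numbers $\xi_j$ satisfy $\max_{j\notin S}|\xi_j|\le b$ and $\sum_{j\notin S}|\xi_j|\le sb$, and that $|\hat\xi_j-\xi_j|\le e$ for all $j$. Let $\hat S$ index the $s$ largest $|\hat\xi_j|$. Any $j\in S\setminus\hat S$ is outranked by an index outside $S$, so $|\xi_j|\le b+2e$. Consequently
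$$
\Big|\sum_{j\in\hat S}\hat\xi_j-\sum_j\xi_j\Big|\le3se+2sb.\tag{A.3}
$$

The recursion generates $J^i$ contrasts $\bar v$ at depth $i$, and none depends on $y$. With probability at least $1-C/J$, all those at depths $i\ge1$ satisfy
$$
|z(\bar v)'\varepsilon|\le2\sigma\|\bar v\|\sqrt{i\ell/(c_*n)}.
$$
Let $e_i$ be the least number such that $|T_{t-i}(\bar v)-\bar v'\beta|\le e_i\|\bar v\|$ at depth $i$. We have $\bar v'\beta=z(\bar v)'X\beta+\sum_j(\bar v^{[j]})'\beta$ and $\|\bar v^{[j]}\|\le\lambda\|\bar v\|$. Hence (A.3) gives
$$
e_i\le C\sigma\sqrt{i\ell/n}+\rho(e_{i+1}+a)\quad(1\le i<t),\qquad e_t\le\max_j\|\beta_j\|.
$$
At the root it gives $|T_t(v)-\theta-z(v)'\varepsilon|\le\rho(e_1+a)$. Iterate, using $\rho\le1/2$. ∎

For each lower bound we construct two priors under which the target takes two separated values, while the laws of the data merge in total variation. The terms $n^{-1/2}$ follow from the usual two-point comparisons in $\sigma^2$ or $\theta$, so we treat only the other terms.

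The next lemma is a form of soft covering (Wyner, 1975). The one after it is a moment comparison of the type used by Wu and Yang (2020). In both, the noise is standard normal, and $\varphi$ denotes the standard normal density.

**Lemma A.3.** *Let $(\xi_j,V_j)$, $j\le sL$, be independent and identically distributed, with $V_j\in\mathbb R^n$. Split the indices into $s$ blocks of size $L$, and choose $j_m$ uniformly and independently from block $m$. Put $y=\sum_mV_{j_m}+\varepsilon$. Let $p_\xi$ be the density of $V_1+\varepsilon$ given $\xi_1=\xi$, let $\bar p$ be its marginal density, and put $H=E\int p_{\xi_1}^2/\bar p$. Then the law of $((\xi_j)_j,y)$ is within total variation $(sH/L)^{1/2}$ of the product of its marginals.*

*Proof.* Let $\Xi_m$ collect the $\xi_j$ in block $m$. Apply the chain rule for mutual information, and in the $m$th term reveal all variables of the other blocks. This gives
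$$
I(\Xi_1,\dots,\Xi_s;y)\le\sum_mI(\Xi_m;V_{j_m}+\varepsilon).
$$
Each term is at most $E\chi^2(L^{-1}\sum_{j\le L}p_{\xi_j}\,\|\,\bar p)=(H-1)/L$. Now use Pinsker's inequality. ∎

**Lemma A.4.** *Let $Z$ and $Z^*$ be centered, with equal variances and moment generating functions bounded by $e^{t^2/2}$. Let $p$ be the density of $\tau(Z_1+\dots+Z_s)+\varepsilon_1$, formed from independent copies of $Z$, and define $p^*$ likewise. If $s\tau^2\le1/4$, then $\chi^2(p\,\|\,p^*)\le Cs^2\tau^6$.*

*Proof.* Let $M$ and $M^*$ be the moment generating functions of the two sums without noise. Taylor's formula and telescoping give, for complex $\zeta$,
$$
|M(\zeta)-M^*(\zeta)|\le Cs\tau^3|\zeta|^3e^{s\tau^2|\zeta|^2}.
$$
The Hermite expansion gives
$$
\int\frac{(p-p^*)^2}{\varphi}=\sum_k\frac{\{M^{(k)}(0)-M^{*(k)}(0)\}^2}{k!}
=\frac1\pi\int_{\mathbb C}|M-M^*|^2e^{-|\zeta|^2}\le Cs^2\tau^6 .
$$
Finally, $p^*\ge\varphi e^{-s\tau^2/2}$ by Jensen's inequality. ∎

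**Proof of Theorem 4.1.** *Upper bounds.* The singular values of an $n\times q$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$. A union bound therefore gives $\mathrm{SRC}(m)$ with $m=\lfloor cn/(d+\ell)\rfloor$, with probability tending to one. So we may take $\lambda\asymp\sqrt{(d+\ell)/n}$, and Theorems 2.1 and 3.1 give remainders of order $s\delta$. Since $\|X_1'z\|\ge1-\lambda$, we have $\|z\|\asymp n^{-1/2}$. This proves the upper bounds and (4.1).

*Lower bound for $\sigma^2$.* Let $\Sigma=I$, $\sigma=1$, $\tau^2=c\delta$ and $L=\lfloor J/s\rfloor$. Use Lemma A.3 with $\xi_j=X_j$ and $V_j=\tau X_j\omega_j/\sqrt d$, where $\omega_j$ is uniform on $\{\pm1\}^d$. For independent copies $\omega,\omega^*$, put $R=\omega'\omega^*/d$. Mehler's formula gives
$$
H=E\Big(1-\frac{\tau^2R}{1+\tau^2}\Big)^{-n}\le Ee^{2n\tau^2|R|}\le2\exp\big\{\min(2n\tau^2,\ 2n^2\tau^4/d)\big\}\le2J^{4c}
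$$
for $c\le1$. Thus $sH/L\to0$ when $c$ is small. The marginal law of $y$ is exactly $N(0,(1+s\tau^2)I)$. So the data merge with those from $\beta=0$ and $\sigma^2=1+s\tau^2$.

*Lower bound for $\theta$.* Apply the preceding construction to groups $2,\dots,J$, with $s-1$ active groups. Write its response as $y=\mu+\varepsilon$, where the noise variance is $\varsigma^2=1$ or $1+(s-1)\tau^2$. Take
$$
w=y+\varepsilon^*,\qquad \varepsilon^*\sim N(0,I)\text{ independent},\tag{A.4}
$$
as the first column of group 1, and fill that group with independent standard normal columns. Then
$$
y=\theta w+(1-\theta)\mu+\text{error},\qquad\theta=\varsigma^2/(1+\varsigma^2),
$$
where the error is $N(0,\theta I)$ and independent of the design. Since $s\tau^2\to0$, these models belong to the class. The two values of $\theta$ differ by order $s\delta$, and the transformation cannot increase total variation. ∎

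**Lemma A.5.** *Assume (A1)–(A4). Let $\ell\le d\le n$ and $D=d\lceil n^{4/(2\alpha-1)}\rceil$. For each covariate, divide $\phi_1,\dots,\phi_D$ into consecutive groups of size $d$, and let $w$ form one more group. The logarithm of the number of groups is of order $\ell$, and the following hold.*

*(i) Given any design, the law of $y$ is within total variation $Cn^{-1/2}$ of model (1.1) with an $(s+1,Cd^{-\alpha})$-sparse coefficient vector.*

*(ii) If $md\ell\log^3n=o(n)$, then with probability tending to one $\mathrm{SRC}(m)$ holds, and program (3.1) for the coefficient of $w$ is feasible with $\lambda=C\sqrt{d/n}$ and $\|z\|\le C/\sqrt n$.*

*Proof.* (i) The terms with $k>D$ contribute at most $CsD^{1/2-\alpha}\le C/n$ to each mean. Removing them costs $Cn^{-1/2}$ in total variation. Let $S$ contain $w$ and the first group of each active covariate. By Cauchy–Schwarz, the norms of the remaining groups of one covariate sum to at most
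$$
\Big\{\sum_{t\ge1}(td)^{-2\alpha}\Big\}^{1/2}\le Cd^{-\alpha}.
$$

(ii) We use two published results. Rudelson and Zhou (2013) consider independent, identically distributed rows in $\mathbb R^p$ with bounded entries and second-moment matrix $\Sigma\succeq cI$. If $q\log p\log^3n=o(n)$, then with probability tending to one,
$$
\tfrac12\le\frac{\|Xb\|}{\sqrt n\|\Sigma^{1/2}b\|}\le\tfrac32
$$
for all $b\ne0$ with at most $q$ nonzero entries. With $q=md$ and (A2), this gives $\mathrm{SRC}(m)$ for the groups other than $w$.

Hsu, Kakade and Zhang (2012) show that a sub-Gaussian vector $\eta$ satisfies $\|M\eta\|\le C(\|M\|_F+\|M\|\sqrt t)$ with probability at least $1-e^{-t}$, for fixed $M$. We apply this conditionally on $x$.

Let $\Pi_A$ be the projection onto the span of $X_A$ and $E(w\mid x)$. Uniformly over $|A|\le m$, we get $\|\Pi_A\eta\|^2\le Cm(d+\ell)=o(n)$. Hence
$$
\|(I-P_A)w\|^2\ge\|(I-\Pi_A)\eta\|^2\ge cn.
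$$
Together with $\|w\|^2\le Cn$, this extends the SRC to sets containing $w$. The same tail bound gives $\|X_j'\eta\|\le C\sqrt{nd}$ for all groups other than $w$. Also $\eta'w\ge cn$ with probability tending to one. So $z=\eta/(\eta'w)$ is feasible and has the stated norm. ∎

The next two lower bounds use bump functions. Fix a smooth $\psi$ that vanishes outside $(0,1)$ and is nonzero almost everywhere inside, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. For $\omega\in\{\pm1\}^d$, put
$$
\psi_\omega(x)=\sum_{k=1}^d\omega_k\psi(dx-k+1),\qquad \tau=cd^{-\alpha}.
$$
The $r$th derivative of $\psi_\omega$ has $L_2$ norm $d^r\|\psi^{(r)}\|$. By interpolation, $\tau\psi_\omega$ satisfies (A1) for small $c$. For uniform $x$, let $Z=\psi(dx-\lfloor dx\rfloor)$. The bin $\lceil dx\rceil$, the magnitude $|Z|$ and the sign of $Z$ are independent, and the sign is uniform.

**Proof of Theorem 5.1.** *Upper bound.* Take $d=d_\sigma$ in Lemma A.5 and project out $w$. The new Gram matrices are Schur complements, so the SRC is retained. Theorem 2.2, with $T=O(\log n)$, gives a remainder of order
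$$
s\big(\sqrt{d\ell}/n+d^{-2\alpha}\big)\asymp s\big(\sqrt\ell/n\big)^{4\alpha/(4\alpha+1)}.
$$
This proves the upper bound and the limit law.

*Lower bound.* Let $x$ be uniform, let $w$ be an independent standard normal variable, and take $\theta=0$ and $\sigma=1$. Use Lemma A.3 with $\xi_j=(x_{ij})_i$ and $V_j=(\tau\psi_{\omega_j}(x_{ij}))_i$, where $\omega_j$ is uniform. Then $\bar p$ is the $n$-fold product of $p_1(y)=E\varphi(y-\tau Z)$, and $p_1\ge\varphi/2$.

Let $e_Z$ and $o_Z$ be the even and odd parts of $y\mapsto\varphi(y-\tau Z)$. Since $Ee_Z=p_1$, for one observation we have
$$
E_x\int\frac{\varphi(y-\tau\psi_\omega(x))\,\varphi(y-\tau\psi_{\omega^*}(x))}{p_1(y)}\,dy=1+a_0+a_1\frac{\omega'\omega^*}d .
$$
By Taylor's formula,
$$
a_0=E\int\frac{(e_Z-p_1)^2}{p_1}\le C\tau^4,\qquad a_1=E\int\frac{o_Z^2}{p_1}\le C\tau^2.
$$
Since $d\le n$, it follows that
$$
H\le\exp(Cn\tau^4+Cn^2\tau^4/d)\le J^{Cc^4}.
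$$
For small $c$, $y$ is therefore asymptotically independent of the design.

Moreover $\tau^2\le\sqrt{d\ell}/n$, so $s\tau^2\to0$ and $ns^2\tau^6\le(sd\ell/n)^2\to0$. Apply Lemma A.4 with $Z^*\sim N(0,EZ^2)$. The data merge with those from $f=0$ and $\sigma^2=1+s\tau^2EZ^2$. The separation $s\tau^2EZ^2$ has the required order. ∎

**Proof of Corollary 5.1.** Each of $y+w$, $y-w$ and $w$ follows an additive model in $x$ with Gaussian error, at most $2s$ components and bounded Sobolev radius. Their error variances satisfy
$$
\theta=(\sigma^2_{y+w}-\sigma^2_{y-w})/(4\sigma_w^2).
$$
Estimate each variance as in Theorem 5.1. For the lower bound, apply (A.4) to the two priors in the preceding proof. ∎

**Proof of Theorem 5.2.** Let $d=d_\theta$.

(a) Lemma A.5 and Theorem 3.1 give a remainder of order
$$
s\sqrt{d/n}\,\big(\sqrt{\ell/n}+d^{-\alpha}\big)\asymp s\sqrt{d\ell}/n\asymp n^{-1/2}s/s_\theta .
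$$
Also $\|z\|\asymp n^{-1/2}$, and Theorem 5.1 supplies a consistent $\hat\sigma$. This proves the rate and the limit law.

For the last claim, use Theorem 3.2 with $m=\lfloor n/(d\ell\log^4n)\rfloor$. Then $\rho\le Cn^{-c}\log^2n$. Since $\ell=n^{o(1)}$, a constant depth makes the remainder $o(n^{-1/2})$.

(b) Condition on $w$, take $\sigma=1$, and fix a small $\gamma>0$.

*Aligning the bumps with $w$.* For one covariate, let $B_k$ be the sum of $w_i\operatorname{sign}Z_i$ over bin $k$. Put $\omega_k=\operatorname{sign}B_k$ for $k\le\gamma d$, with $\operatorname{sign}0=1$, and put $\omega_k=1$ otherwise. Then
$$
\psi_\omega(x_i)=w_i|Z_i|\zeta_i ,
$$
where $\zeta\in\{\pm1\}^n$ is exchangeable and independent of the $|Z_i|$.

Write $N=\sum_i\zeta_i=N_1+N_2$, where $N_1=\sum_{k\le\gamma d}|B_k|$. The second and fourth moments of $B_k$ show that
$$
b=EN_1/n\asymp\sqrt{d/n}\to0.
$$
The Efron–Stein inequality gives $\operatorname{Var}N_1\le2n$. So with probability at least $1/3$, we have $|N_1-nb|\le2\sqrt n$ and at least $(1-2\gamma)n$ observations lie in the bins $k>\gamma d$. Given all bin labels and the signs in the other bins, $N_2$ is a simple random walk over these observations.

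Let $Q$ be the law of a sum of $n$ independent signs with mean $b$. Consider $t\equiv n\pmod2$ in the window $u=|t-nb|/\sqrt n\le\sqrt{2\ell}$. Stirling's formula gives
$$
P(N=t)\ge\frac c{\sqrt n}\exp\Big\{-\frac{(u+2)^2}{2(1-3\gamma)}\Big\},\qquad Q(t)\le\frac C{\sqrt n}e^{-u^2/2}.
$$
By Hoeffding's inequality, $Q$ has mass at most $2/J$ outside the window. Let $Q^\circ$ be $Q$ conditioned on the window. For large $n$, we then have $Q^\circ(t)\le J^{7\gamma}P(N=t)$ for all $t$.

*Thinning the covariates.* Mark each covariate independently, with probability $J^{-7\gamma}Q^\circ(t)/P(N=t)$ when its sum $N$ equals $t$. With probability tending to one, at least $sL$ covariates are marked, where $L=\lfloor J^{1-7\gamma}/(2s)\rfloor$.

Given the marks, the marked covariates are independent and identically distributed, with $N\sim Q^\circ$. The law of an exchangeable sign vector is determined by the law of its sum. So for a marked covariate, $\zeta$ is within total variation $2/J$ of $n$ independent signs with mean $b$. It remains independent of the magnitudes.

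*The two priors.* Choose $s$ covariates from the first $sL$ marked ones, as in Lemma A.3. Under the prior $\pm$, give them the components $\pm\tau\psi_\omega$, and set $\theta=\mp\theta_0$, where
$$
\theta_0=s\tau bE|Z|\asymp s\sqrt{d\ell}/n .
$$
If too few covariates are marked, take $f=0$.

The response has the form in Lemma A.3, with $V_i=\pm\tau w_i(|Z_i|\zeta_i-bE|Z|)$. Here $V$ is a function of the covariate. Jensen's inequality applied to $1/\bar p$ gives, for an independent copy $V^*$,
$$
H\le Ee^{\|V-V^*\|^2}\le e^{4n\tau^2}\le J^{4c^2}.
$$
Thus $sH/L\to0$ for small $c$ and $\gamma$. Under either prior, $y$ is asymptotically independent of the covariates.

Up to total variation $2s/J$, the variables $w_iy_i$ are independent, and each is distributed as $\pm\tau\sum_{m\le s}W_m+\varepsilon_1$. The $W_m$ are independent copies of the centered variable $|Z|\zeta_1-bE|Z|$, whose range has length at most 2. Also $ns^2\tau^6\le s^2\ell^3/n^2\to0$. Lemma A.4, applied to $W$ and $-W$, shows that the two marginal laws of $y$ merge.

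Hence the two joint laws merge. They share the same design marginal, so the total variation between the conditional laws of $y$ tends to zero in probability. ∎

**Proof of Theorem 5.3.** As in Robins and Ritov (1997), we give $w$ a regression function that is too complex to learn. We then approximate a multiple of it by a random sparse function.

Reducing $s$ if necessary, assume that $s\le n^{(2\alpha-1)/(4\alpha)}\log n$. Take an even $d\asymp n^{1/(2\alpha)}$. Since $s^2d/n\to\infty$, we can choose an integer $L$ with
$$
Ld/n\to\infty,\qquad L/s^2\to0.
$$
Then $s\le L\le J$ for large $n$. Let
$$
w=g+\eta,\qquad g=\sum_{j\le L}g_j(x_j),\qquad g_j=(Ld)^{-1/2}\sum_{k\le d}\gamma_{jk}\phi_k ,
$$
where the $\gamma_{jk}$ are independent standard normal variables.

With prior probability tending to one, $\|g\|_2^2=1+o(1)$, $\max_j\|g_j\|_2^2\le2/L$ and $\max_j\|g_j\|_\infty\le C\sqrt{\log n/L}$. The last bound follows by evaluating the trigonometric polynomials on a grid of $O(d)$ points. Also $\sum_j\int g_j^4$ has prior mean $3/L$. Hence $Ew^4\le12+o(1)$, and (A3) holds.

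Fix any $M>0$, and put $t=M/\sqrt n$ and $p=s/(2L)$. Let the $\xi_j$ be independent Bernoulli$(p)$ variables. Consider three laws:
$$
P_0:\ y=\tfrac t2w+\varepsilon,\qquad P_1:\ y=tg+\varepsilon,\qquad P_2:\ y=\tfrac tp\sum_j\xi_jg_j+\varepsilon .
$$
Put $\Delta=nt^2/(p^2L)=4M^2L/s^2\to0$. Under $P_2$, with probability tending to one, there are at most $s$ components, each with squared Sobolev norm at most $2d^{2\alpha}\Delta/n\to0$. So $P_0$ and $P_2$ come from priors that asymptotically satisfy (A1), with $\theta=t/2$ and $\theta=0$ respectively. We show that both merge with $P_1$.

*Comparison of $P_0$ and $P_1$.* Let $\Gamma$ be the prior covariance matrix of $(g(x_i))_i$ given $x$. Its diagonal entries equal 1, and its other entries have mean square $1/(Ld)$. Put $R=\Gamma(\Gamma+I)^{-1}$. Under $P_1$, the law of $y$ given $(x,w)$ is $N(tRw,I+t^2R)$.

We have $R-I/2=\frac12(\Gamma-I)(\Gamma+I)^{-1}$, and $w\mid x\sim N(0,\Gamma+I)$. Therefore
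$$
\mathrm{KL}(P_1\|P_0)\le\frac{t^2}8E\|\Gamma-I\|_F^2+\frac{nt^4}4\le\frac{M^2n}{8Ld}+\frac{M^4}{4n}\to0 .
$$

*Comparison of $P_1$ and $P_2$.* Condition on $x$, $w$ and all $\gamma_{jk}$. Let $G$ be the Gram matrix of the vectors $(t/p)(g_j(x_{ij}))_i$. By Hoeffding's inequality, with probability tending to one,
$$
G_{jj}\le3\Delta,\qquad|G_{jk}|\le\Delta n^{-1/2}\log^2n\quad(j\ne k).
$$
In that case $\|G\|_F^2\le10L\Delta^2$. Put $\bar\xi=\xi-p\mathbf 1$ and $q=G\bar\xi$. Then
$$
E\,p\|q\|^2\le p^2\|G\|_F^2\le10M^2\Delta.
$$
So the event $\mathcal E=\{\sum_j\xi_j\le s,\ p\|q\|^2\le\sqrt\Delta\}$ has probability tending to one. On it,
$$
\max_j|q_j|\le3\Delta+2s\Delta n^{-1/2}\log^2n\le1.
$$

Condition the prior of $\xi$ on $\mathcal E$, which changes $P_2$ by $o(1)$ in total variation. Let $\bar\xi^*$ be an independent, unconditioned copy of $\bar\xi$. The second moment of the likelihood ratio with respect to $P_1$ is at most
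$$
P(\mathcal E)^{-2}E\big[1_{\mathcal E}\,e^{q'\bar\xi^*}\big]\le P(\mathcal E)^{-2}E\big[1_{\mathcal E}\,e^{p\|q\|^2}\big]\le P(\mathcal E)^{-2}e^{\sqrt\Delta}\to1 .
$$

Thus $P_0$ and $P_2$ merge. Every estimator errs by at least $M/(4\sqrt n)$, with probability at least $1/2-o(1)$, in some admissible model. Since $M$ is arbitrary, the theorem follows. ∎
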